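# The Optimal Worst-Case Rate of a Corrector–Predictor Method for Strictly Complementary Convex Quadratic Symmetric Cone Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how much Kheirfam's corrector–predictor method can gain from other predictor step lengths on strictly complementary problems. On every nonpolyhedral symmetric cone, we give a projection problem, and starting points arbitrarily close to its central path, for which no step lengths yield superlinear convergence. If the proximity measure stays bounded, then no step lengths yield a linear rate below $7-4\sqrt3$. Conversely, an explicit rule attains this rate asymptotically on every strictly feasible, strictly complementary problem, whatever the rank, and it keeps the polynomial iteration bound. Moreover, $4\sqrt3-6$ is the local stability threshold for a constant update parameter on every such problem whose solution has a nonzero mixed Peirce space. When this space is zero, as on polyhedral cones, quadratic convergence is attainable.

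## 1 Introduction

This paper concerns the limits of the corrector–predictor interior-point method (IPM) of Kheirfam [1] for convex quadratic symmetric cone optimization (CQSCO).

The method alternates two steps in the Nesterov–Todd (NT) scaling [2]. The predictor is the affine-scaling step. The corrector has the scaled form $d_x+d_s=e-v$. This direction is half of Darvay's direction [3], and it was used by Zhang and Xu [4] and by Kheirfam and Mahdavi-Amiri [5]. On a cone of rank $r$, the analysis in [1] takes the predictor step length $\theta=1/(4\sqrt{2r})$ and gives about $4\sqrt{2r}\log(1/\epsilon)$ iterations.

Longer predictor steps often improve such bounds greatly near a solution. Ye and Anstreicher [6] proved that the method of Mizuno, Todd and Ye (MTY) [7] converges quadratically for strictly complementary monotone linear complementarity problems. The corrector–predictor methods of Gurtuna et al. [8], which are among the motivations of [1], also converge superlinearly. Semidefinite optimization is more delicate. Kojima et al. [9] gave an example that exhibits a difficulty in proving superlinear convergence of the MTY method, and they forced the iterates to approach the central path tangentially. Luo et al. [10] obtained superlinear convergence with the classical NT corrector and shrinking neighborhoods. Sim [11] gave sufficient conditions for superlinear convergence of an infeasible NT method. Recently, Mohammad-Nezhad et al. [12] obtained it with higher order predictors along weighted paths. To our knowledge, these works give neither a lower bound that holds for all step lengths on a strictly complementary problem, nor an exact optimal rate.

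We obtain both for the method of [1]. Put $\rho_1:=7-4\sqrt3\approx0.0718$. For problems that have a strictly feasible point and a strictly complementary solution, we prove the following.

1. On every nonpolyhedral symmetric cone there is a problem on which, from suitable starting points, the duality gap after $n$ Newton systems is at least a constant times $4^{-n}$. This holds for every order of the two steps, all step lengths in $[0,1]$ and all barrier parameters. If the steps alternate as in [1] and the proximity measure is bounded, then the gap after $k$ iterations is at least a constant times $\rho_1^k$ (Theorem 5.2). The starting points can be arbitrarily close to the central path. On a Lorentz cone they include all strictly feasible points outside one plane, which contains the path.

2. An explicit step rule needs at most
$$\frac{\log(1/\epsilon)}{\log(7+4\sqrt3)}+O\big(\log\log(1/\epsilon)\big)$$
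iterations on every problem, without any nondegeneracy assumption (Theorem 5.3). The remainder depends on the problem and the starting point. Thus the coefficient $4\sqrt{2r}$ can be lowered to $0.3796\ldots$, and no further.

3. If the solution has a nonzero mixed Peirce space, then a constant step length $\theta$ is locally stable for $\theta<1-\rho_1$, and unstable from almost every starting point for $\theta>1-\rho_1$ (Theorem 5.1). If this space is zero, then quadratic convergence is attainable (Theorem 5.4).

The mechanism is as follows. Near the solution, a predictor multiplies the mixed part of the normalized error by $(1-\theta/2)/\sqrt{1-\theta}$, whereas the corrector of [1] only halves it. The two effects balance at $1-\theta=\rho_1$. We treat any fixed number of correctors per iteration.

Section 2 collects the facts on Euclidean Jordan algebras that we need. Section 3 recalls the search directions, and Sect. 4 describes the algorithm with variable step lengths. Section 5 contains the examples and the proofs. Section 6 concludes the paper.

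## 2 Euclidean Jordan Algebra

We use the notation of [1] and refer to [13] for the standard facts below.

Let $\mathcal J$ be a Euclidean Jordan algebra of rank $r$, with identity $e$, cone of squares $\mathcal K$, inner product $\langle x,s\rangle=\mathrm{Tr}(x\circ s)$ and associated norm $\|\cdot\|$. We write $L(x)y=x\circ y$ and $P(x)=2L(x)^2-L(x^2)$. For $w\in\mathrm{int}\mathcal K$, the operator $P(w)$ is positive definite and preserves $\mathcal K$, and the derivative of $w\mapsto w^{-1}$ is $-P(w)^{-1}$. Also,
$$P(P(p)w)=P(p)P(w)P(p),\qquad \det(P(w)s)=\det(w)^2\det(s).$$

**Theorem 2.1** (Peirce decomposition, Chapter IV in [13]) *A Jordan frame $c_1,\dots,c_r$ gives an orthogonal decomposition $\mathcal J=\bigoplus_{i\le j}\mathcal J_{ij}$ with $\mathcal J_{ii}=\mathbb Rc_i$. If $w=\sum_i w_ic_i$, then $L(w)$ and $P(w)$ act on $\mathcal J_{ij}$ as multiplication by $(w_i+w_j)/2$ and $w_iw_j$, respectively.*

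In particular,
$$P(w)L(w^{-1})=L(w),\qquad w\in\mathrm{int}\mathcal K. \tag{1}$$
The cone $\mathcal K$ is polyhedral if and only if $\mathcal J_{ij}=\{0\}$ for all $i<j$.

For $x,s\in\mathrm{int}\mathcal K$, the scaling point
$$w=P(x^{1/2})\big(P(x^{1/2})s\big)^{-1/2}$$
is the unique element of $\mathrm{int}\mathcal K$ with $P(w)s=x$. It depends analytically on $(x,s)$.

**Lemma 2.1** (Lemmas 2.1 and 2.2 in [1]) *The elements $P(w^{1/2})s$ and $(P(x^{1/2})s)^{1/2}$ have the same eigenvalues. These do not change when $(x,s)$ is replaced by $(P(p)x,P(p)^{-1}s)$ with $p\in\mathrm{int}\mathcal K$.*

In an algebra of rank two, put $\tilde y:=\mathrm{Tr}(y)e-y$. The usual formula for the quadratic representation of a Lorentz cone then reads
$$P(w)y=\langle w,y\rangle w-\det(w)\,\tilde y. \tag{2}$$

## 3 The Search Directions

The CQSCO problem is
$$\min\Big\{\langle c,x\rangle+\tfrac12\langle x,Qx\rangle:\ Ax=b,\ x\in\mathcal K\Big\}, \tag{P}$$
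where $Q$ is self-adjoint and positive semidefinite. The equality constraints may be absent. We suppress their multiplier and work with pairs $z=(x,s)$ in the affine space
$$\mathcal F:=\{(x,s):\ Ax=b,\ A^Ty+s-Qx=c\ \text{ for some }y\}.$$
Its direction space $\mathcal L$ has dimension $\dim\mathcal J$. It is *monotone*, that is, $\langle\Delta x,\Delta s\rangle\ge0$ for all $(\Delta x,\Delta s)\in\mathcal L$.

We always assume that $\mathcal F^\circ:=\mathcal F\cap(\mathrm{int}\mathcal K)^2$ is nonempty. Then, for every $\mu>0$, there is a $\mu$-center, that is, a point of $\mathcal F^\circ$ with $x\circ s=\mu e$. The problem is *strictly complementary* if some $z^*=(x^*,s^*)\in\mathcal F\cap\mathcal K^2$ satisfies $x^*\circ s^*=0$ and $x^*+s^*\in\mathrm{int}\mathcal K$.

For $z\in(\mathrm{int}\mathcal K)^2$ with scaling point $w$, define
$$v:=\frac{P(w^{1/2})s}{\sqrt\mu},\qquad \sigma(z;\mu):=\|e-v\|,\qquad H_z(\Delta x,\Delta s):=\Delta x+P(w)\Delta s .$$
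Note that
$$\langle x,s\rangle=\mu\|v\|^2\le\mu\big(\sqrt r+\sigma(z;\mu)\big)^2. \tag{3}$$

**Lemma 3.1** *The map $H_z$ is injective on every monotone subspace.*

*Proof* If $\Delta x=-P(w)\Delta s$, then $0\le\langle\Delta x,\Delta s\rangle=-\langle P(w)\Delta s,\Delta s\rangle$. Hence $\Delta s=\Delta x=0$. □

For $\alpha,\beta\ge0$, the *$(\alpha,\beta)$-step* replaces $z\in\mathcal F^\circ$ by $z+\Delta z$, where $\Delta z$ is the unique solution of
$$\Delta z\in\mathcal L,\qquad \Delta x+P(w)\Delta s=\alpha w-\beta x. \tag{4}$$
The scaled equations of [1] are $d_x+d_s=e-v$ and $d^p_x+d^p_s=-v$. Applying $\sqrt\mu P(w^{1/2})$ to them shows that the corrector is the $(\sqrt\mu,1)$-step, and that the predictor of length $\theta$ is the $(0,\theta)$-step. A step is *strictly feasible* if it ends in $\mathcal F^\circ$.

## 4 The Corrector–Predictor Algorithm with Variable Steps

Fix an integer $\ell\ge1$. Iteration $k=0,1,\dots$ starts from $(z^k,\mu^k)$. It performs $\ell$ correctors and then one predictor of length $\theta_k\in[0,1[$, and it sets $\mu^{k+1}=(1-\theta_k)\mu^k$. Throughout, let
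$$\tau:=\frac5{11},\qquad \bar\theta:=\frac1{4\sqrt{2r}}.$$
The algorithm of [1] is the case $\ell=1$, $\theta_k=\bar\theta$. We use the following part of its analysis.

**Lemma 4.1** (Lemmas 5.5, 5.6 and Sect. 5.4 in [1]) *Let $z\in\mathcal F^\circ$ and $\sigma:=\sigma(z;\mu)\le\tau$. Then the corrector is strictly feasible, and its result $z^+$ satisfies*
$$\sigma(z^+;\mu)\le\frac{\sigma+\sigma^2/(2\sqrt2)}{1+\sqrt{1-\sigma-\sigma^2/(2\sqrt2)}}\le0.7\,\sigma .$$
*The predictor of length $\bar\theta$ from $z^+$ is strictly feasible, and its result $z^p$ satisfies $\sigma(z^p;(1-\bar\theta)\mu)\le\tau$.*

The factor $0.7$ holds because the middle expression, divided by $\sigma$, is increasing and is below $0.69$ at $\sigma=\tau$.

Our results are expressed through
$$\chi(\theta):=\frac{1-\theta/2}{\sqrt{1-\theta}},\qquad \rho_\ell:=\Big(2^\ell-\sqrt{4^\ell-1}\Big)^2,\qquad \theta^*:=1-\rho_\ell. \tag{5}$$
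If $h=-\log(1-\theta)$, then $\chi(\theta)=\cosh(h/2)$. Thus $\chi$ increases from $\chi(0)=1$, and $\chi(\theta^*)=2^\ell$. For $\ell=1$ we have $\rho_1=7-4\sqrt3$ and $\theta^*=4\sqrt3-6$.

The lower bound will apply to every choice of the $\theta_k$. The rule that attains it is given in Fig. 1. Its zero steps produce arbitrarily long runs of correctors if the trial step keeps being rejected.

---

**Input:** an accuracy $\epsilon>0$, an integer $\ell\ge1$, and $z^0\in\mathcal F^\circ$ with $\sigma(z^0;\mu^0)\le\tau$, where $\mu^0=\langle x^0,s^0\rangle/r$.

Set $z:=z^0$, $\mu:=\mu^0$, $k:=0$, $j:=0$.

**while** $\langle x,s\rangle>\epsilon$ **do**

1. Apply $\ell$ correctors to $z$.
2. Solve (4) with $(\alpha,\beta)=(0,1)$ for $\Delta z$.
3. If $z+\theta^*\Delta z\in\mathcal F^\circ$ and $\sigma(z+\theta^*\Delta z;\rho_\ell\mu)\le\tau/(k+1)^2$, then *accept*: set $\theta:=\theta^*$.
4. Otherwise *reject*: set $\theta:=\bar\theta$ if $\lfloor\sqrt j\rfloor$ is even and $\theta:=0$ if it is odd; then set $j:=j+1$.
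5. Set $z:=z+\theta\Delta z$, $\mu:=(1-\theta)\mu$, $k:=k+1$.

**end**

---

**Fig. 1** A step rule with the optimal worst-case rate

## 5 Analysis

We first construct two examples in which one component of the iterate cannot decrease quickly. We then linearize both steps at the end of the central path of an arbitrary strictly complementary problem. The main theorems follow in Sects. 5.5 and 5.6.

### 5.1 Two Examples

Both examples rest on an identity in rank two.

**Lemma 5.1** *Let $\mathcal J$ have rank two, let $\Delta z$ solve (4), and put $\lambda:=\det(w)$. Then, for some $\nu\in\mathbb R$,*
$$\Delta x-\lambda\,\widetilde{\Delta s}=-\frac\beta2\,(x-\lambda\tilde s)+\nu\,(x+\lambda\tilde s). \tag{6}$$

*Proof* By (2) and $P(w)s=x$, we have $x+\lambda\tilde s=\langle w,s\rangle w$, which is a positive multiple of $w$. By (2) and (4), the element $\Delta x-\lambda\widetilde{\Delta s}+\beta x$ is a multiple of $w$. It remains to write $x=\frac12(x-\lambda\tilde s)+\frac12(x+\lambda\tilde s)$. □

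**Example 5.1** Let $\mathcal K$ be any nonpolyhedral symmetric cone. Choose a Jordan frame with $\mathcal J_{12}\ne\{0\}$, put $g:=e-2c_2$, and consider the projection problem
$$\min\big\{\tfrac12\|x-g\|^2:\ x\in\mathcal K\big\}.$$
Here $Q=I$ and $\mathcal F=\{(x,x-g):x\in\mathcal J\}$. The unique solution is $x^*=e-c_2$, $s^*=c_2$, and it is strictly complementary.

We call $z\in\mathcal F^\circ$ *admissible* if $x$ lies in the subalgebra
$$\mathcal J':=(\mathbb Rc_1\oplus\mathbb Rc_2\oplus\mathcal J_{12})\oplus\mathbb Rc_3\oplus\dots\oplus\mathbb Rc_r .$$
We then put $\varphi(z):=\|a\|$, where $a$ is the common $\mathcal J_{12}$-component of $x$ and $s$.

The central path lies in the span of the frame. Hence there are admissible points with $\varphi(z)>0$ for which $\sigma(z;\langle x,s\rangle/r)$ is arbitrarily small. On a Lorentz cone every $z\in\mathcal F^\circ$ is admissible, and $\varphi$ vanishes only on a plane.

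**Example 5.2** A quadratic term is not essential. Over the complex Hermitian positive semidefinite matrices of order two, minimize $x_{22}$ subject to $x_{11}=1$ and $\mathrm{Im}\,x_{12}=0$. The points of $\mathcal F$ are
$$x=\begin{pmatrix}1&a\\a&u\end{pmatrix},\qquad s=\begin{pmatrix}u'&\mathrm ia'\\-\mathrm ia'&1\end{pmatrix},\qquad a,a',u,u'\in\mathbb R .$$
The unique solution has $a=a'=u=u'=0$ and is strictly complementary. We call $z\in\mathcal F^\circ$ *admissible* if $a=a'$ and $u=u'$, and we put $\varphi(z):=|a|$.

The next lemma needs no closeness to the central path or to the solution.

**Lemma 5.2** *In either example, let $z$ be admissible. Let $z^+$ result from a strictly feasible $(\alpha,\beta)$-step with $\alpha\ge0$ and $0\le\beta\le2$. Then $z^+$ is admissible, and*
$$\langle x,s\rangle>\varphi(z)^2,\qquad \varphi(z^+)\ge\Big(1-\frac\beta2\Big)\varphi(z).$$

*Proof* Consider Example 5.1. The first inequality follows from
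$$\langle x,s\rangle=\sum_{i=1}^r\langle x,c_i\rangle\langle s,c_i\rangle+\|a\|^2 .$$
We have $w\in\mathcal J'$, $\Delta s=\Delta x$ and $(I+P(w))\Delta x=\alpha w-\beta x$. Hence $\Delta x\in\mathcal J'$, and the equation splits over the summands of $\mathcal J'$. We may therefore work in its summand of rank two. There $g=c_1-c_2$, so $u:=\mathrm{Tr}(x)=\mathrm{Tr}(s)>0$.

Let $\Delta u:=\mathrm{Tr}(\Delta x)$, and let $\Delta a$ be the $\mathcal J_{12}$-component of $\Delta x$. The map $y\mapsto\tilde y$ preserves the trace and changes the sign of the $\mathcal J_{12}$-component. Thus (6) gives
$$(1-\lambda)\Big(\Delta u+\frac\beta2u\Big)=\nu(1+\lambda)u,\qquad (1+\lambda)\Big(\Delta a+\frac\beta2a\Big)=\nu(1-\lambda)a .$$
Eliminating $\nu$, we obtain
$$a+\Delta a=\left(1-\frac\beta2+\Big(\frac{1-\lambda}{1+\lambda}\Big)^2\,\frac{\Delta u+\beta u/2}{u}\right)a. \tag{7}$$

It remains to show that $\Delta u\ge-\beta u/2$. Let $w=w_1f_1+w_2f_2$ be a spectral decomposition, and put $x_i:=\langle x,f_i\rangle>0$ and $s_i:=\langle s,f_i\rangle>0$. Since $P(w)f_i=w_i^2f_i$, we have $x_i=w_i^2s_i$ and
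$$\langle\Delta x,f_i\rangle=\frac{\alpha w_i-\beta x_i}{1+w_i^2}\ge-\beta\,\frac{x_is_i}{x_i+s_i}\ge-\frac\beta4(x_i+s_i).$$
Summing over $i=1,2$ proves the claim.

In Example 5.2 we have $\langle x,s\rangle=2u>2a^2$. Also $\det x=\det s$, so $\lambda=1$. The $(1,1)$-entry of (6) gives $\nu=0$. Therefore the step multiplies
$$x-\tilde s=\begin{pmatrix}0&a+\mathrm ia'\\a-\mathrm ia'&u-u'\end{pmatrix}$$
by $1-\beta/2$, and the remaining assertions follow. □

### 5.2 Rescaling Near the Solution

From here to the end of Sect. 5.5, (P) is any problem with a strictly complementary solution $z^*$. We rescale its blocks by powers of $\sqrt\mu$. This device is familiar from the study of semidefinite central paths; see [10,14].

The elements $x^*$ and $s^*$ have a common Jordan frame. Let $c_B$ be the sum of the members of this frame on which $x^*$ is positive, and let $c_N:=e-c_B$. Denote by $\mathcal J_B$, $\mathcal J_M$ and $\mathcal J_N$ the eigenspaces of $L(c_B)$ for $1$, $\frac12$ and $0$. We call $\mathcal J_M$ the *mixed Peirce space*. It is zero if $\mathcal K$ is polyhedral.

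Split $\mathcal J\times\mathcal J$ orthogonally into
$$Z_0:=\mathcal J_B\times\mathcal J_N,\qquad Z_1:=\mathcal J_M\times\mathcal J_M,\qquad Z_2:=\mathcal J_N\times\mathcal J_B .$$
A subscript $j\in\{0,1,2\}$ on a pair denotes its component in $Z_j$. For $t\ne0$, let $D_t$ multiply $Z_j$ by $t^{-j}$. Then $D_tz^*=z^*$, and $D_t$ multiplies the form $\langle x,s\rangle$ by $t^{-2}$.

For $t=\sqrt\mu$ and $p=c_B+t^{-1}c_N$, we have
$$\hat z:=D_tz=\big(P(p)x,\ t^{-2}P(p)^{-1}s\big).$$
The scaling point of $\hat z$ is $\hat w=tP(p)w$, and $\sigma(\hat z;1)=\sigma(z;\mu)$ by Lemma 2.1. Applying $P(p)$ to (4) shows that $D_t$ carries both steps to the same steps in $z^*+D_t\mathcal L$, with barrier parameter $1$. The next lemma describes the limit of these spaces.

**Lemma 5.3** *There are a monotone subspace $\mathcal L_0=\bigoplus_{j=0}^2(\mathcal L_0\cap Z_j)$ of dimension $\dim\mathcal J$ and injective linear maps*
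$$E_t=I+tF_1+t^2F_2:\ \mathcal L_0\to\mathcal J\times\mathcal J,\qquad t\in\mathbb R,$$
*such that $E_t=D_tE_1D_t^{-1}$ and $E_t\mathcal L_0=D_t\mathcal L$ for $t\neq0$. If $\mathcal J_M=\{0\}$, then $F_1=0$. If $\mathcal J_M\ne\{0\}$, then $\mathcal L_0\cap Z_1\ne\{0\}$.*

*Proof* Choose a basis of $\mathcal L\cap Z_0$, extend it to a basis of $\mathcal L\cap(Z_0\oplus Z_1)$, and then to a basis of $\mathcal L$. Call these stages $0$, $1$ and $2$. A basis vector $q$ of stage $j$ has the leading component $q_j$. By construction, the leading components are linearly independent. Let $\mathcal L_0$ be their span, and define
$$E_tq_j:=q_j+tq_{j-1}+t^2q_{j-2},$$
where components with negative index are zero. For $t\ne0$, the right-hand side equals $t^jD_tq$. This proves the assertions on $E_t$ and $F_1$. Each $D_t\mathcal L$ is monotone, and letting $t\to0$ shows that $\mathcal L_0$ is monotone.

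Suppose that $\mathcal L_0\cap Z_1=\{0\}$. Then $(\Delta x,\Delta s)\mapsto\Delta x+\Delta s$ maps $\mathcal L_0$ into $\mathcal J_B\oplus\mathcal J_N$. This map is injective by Lemma 3.1, so $\mathcal J_M=\{0\}$. □

We represent $(z,\mu)$ by the coordinates $(\zeta,t)\in\mathcal L_0\times\mathbb R$, where
$$t=\sqrt\mu,\qquad \hat z=z^*+E_t\zeta .$$
Equivalently, $z=z^*+E_1D_t^{-1}\zeta$. Let $\Omega$ be the open set of all $(\zeta,t)$, including those with $t\le0$, for which $z^*+E_t\zeta\in(\mathrm{int}\mathcal K)^2$. On $\Omega$ we write $\sigma(\zeta,t):=\sigma(\hat z;1)$, and we define $U,V:\Omega\to\mathcal L_0$ by
$$H_{\hat z}E_tU=\hat w-\hat x,\qquad H_{\hat z}E_tV=-\hat x. \tag{8}$$
By Lemmas 3.1 and 5.3, the map $H_{\hat z}E_t$ is invertible on all of $\Omega$. Hence $U$ and $V$ are analytic, also at $t=0$. The corrector, and the predictor followed by the update of $\mu$, become
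$$(\zeta,t)\mapsto(\zeta+U,\ t),\qquad (\zeta,t)\mapsto\big(D_\kappa(\zeta+\theta V),\ \kappa t\big),\quad \kappa:=\sqrt{1-\theta}. \tag{9}$$

Let $\mathcal S$ be the closure of $\{(\zeta,t)\in\Omega:\ 0<t\le1,\ \sigma(\zeta,t)\le\tau\}$.

**Lemma 5.4** *The set $\mathcal S$ is a compact subset of $\Omega$. There is exactly one $\zeta^*$ with $(\zeta^*,0)\in\Omega$ and $\sigma(\zeta^*,0)=0$. It satisfies $\zeta^*_1=0$.*

*Proof* Let $0<t\le1$ and $\sigma(\zeta,t)\le\tau$. By (3), we have $\langle x,s\rangle\le\langle\hat x,\hat s\rangle\le4r$. Fix $(x',s')\in\mathcal F^\circ$. The monotonicity of $\mathcal L$ and $D_t\mathcal L$ gives
$$\langle x,s'\rangle+\langle x',s\rangle\le4r+\langle x',s'\rangle,\qquad \langle\hat x,s^*\rangle+\langle x^*,\hat s\rangle\le4r .$$
The first inequality bounds $\langle\hat x,c_B\rangle=\langle x,c_B\rangle$ and $\langle\hat s,c_N\rangle=\langle s,c_N\rangle$. The second bounds $\langle\hat x,c_N\rangle$ and $\langle\hat s,c_B\rangle$. Thus $\hat x$ and $\hat s$ have bounded traces. Since
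$$\det\hat x\,\det\hat s=\det(v)^2\ge(1-\tau)^{2r},$$
they stay in a compact subset of $\mathrm{int}\mathcal K$. As $E_t$ is injective for all $t\in[0,1]$, the vector $\zeta$ is bounded too. This proves the first assertion.

An accumulation point of the coordinates of the $\mu$-centers, as $\mu\to0$, provides $\zeta^*$. A point with $\sigma=0$ has $\hat w=\hat x=\hat s^{-1}$. For two such points of $z^*+\mathcal L_0$, monotonicity gives
$$\langle\hat x-\hat x',\ \hat x^{-1}-(\hat x')^{-1}\rangle\ge0 .$$
The strict convexity of $-\log\det$ forces $\hat x=\hat x'$.

Finally, $D_{-1}$ acts on each factor as the Jordan automorphism $P(c_B-c_N)$, and it preserves $z^*+\mathcal L_0$. By uniqueness, $D_{-1}\zeta^*=\zeta^*$, that is, $\zeta^*_1=0$. □

### 5.3 The Affine-Scaling Step

To first order, a full predictor removes the component in $Z_2$, but only half of the component in $Z_1$.

**Lemma 5.5** *We have $V(\zeta,0)=-\frac12\zeta_1-\zeta_2+W(\zeta)$, where $W(\zeta)=O(\|\zeta-\zeta^*\|^2)$ as $\zeta\to\zeta^*$. If $\mathcal J_M=\{0\}$, then $W$ vanishes identically.*

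*Proof* At $t=0$ we have $\hat z=z^*+\zeta$ with $z^*\in Z_0$. Hence
$$\tfrac12\zeta_1+\zeta_2=(c_N\circ\hat x,\ c_B\circ\hat s).$$
This pair belongs to $\mathcal L_0$ by Lemma 5.3, so $W(\zeta)\in\mathcal L_0$. Put
$$\Gamma(\hat w):=P(\hat w)L(c_B)-L(c_B)P(\hat w).$$
From (8) and $\hat x=P(\hat w)\hat s$ we get
$$H_{\hat z}W=-c_B\circ\hat x+P(\hat w)(c_B\circ\hat s)=\Gamma(\hat w)\hat s .$$
By (1), we have $\Gamma(\hat w)\hat w^{-1}=P(\hat w)L(\hat w^{-1})c_B-\hat w\circ c_B=0$. Therefore
$$H_{\hat z}W=\Gamma(\hat w)\,(\hat s-\hat w^{-1}). \tag{10}$$

An element of $\mathcal J_B\oplus\mathcal J_N$ shares a Jordan frame with $c_B$, so $\Gamma$ vanishes there by Theorem 2.1. This proves the last assertion. At $\zeta^*$ we have $\hat w=\hat x\in\mathcal J_B\oplus\mathcal J_N$ and $\hat s=\hat w^{-1}$. Thus both factors in (10) vanish at $\zeta^*$, which proves the first assertion. □

### 5.4 The Corrector Step

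To first order, the corrector halves the error in every direction.

**Lemma 5.6** *At every point of $\Omega$ with $\sigma=0$, we have $U=0$ and $\partial_\zeta U=-\frac12I$.*

*Proof* At such a point $\hat w=\hat x=\hat s^{-1}$, so $U=0$. Let a dot denote the derivative in a direction $\dot\zeta$, with $t$ fixed, and write $\dot P$ for the derivative of $P(\hat w)$.

Differentiating $P(\hat w)\hat w^{-1}=\hat w$ gives $\dot P\hat w^{-1}=2\dot{\hat w}$. Differentiating $P(\hat w)\hat s=\hat x$ then gives $2\dot{\hat w}=\dot{\hat x}-P(\hat w)\dot{\hat s}$. By (8),
$$H_{\hat z}E_t\dot U=\dot{\hat w}-\dot{\hat x}=-\tfrac12\big(\dot{\hat x}+P(\hat w)\dot{\hat s}\big)=-\tfrac12H_{\hat z}E_t\dot\zeta .$$
The result follows because $H_{\hat z}E_t$ is invertible. □

We can now compare the proximity measure with the distance to $\zeta^*$.

**Lemma 5.7** *There is a constant $C$ such that*
$$\sigma(\zeta,t)\le C\big(\|\zeta-\zeta^*\|+|t|\big)\ \text{ near }(\zeta^*,0),\qquad \|\zeta-\zeta^*\|\le C\big(\sigma(\zeta,t)+t\big)\ \text{ on }\mathcal S .$$

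*Proof* The first bound holds because $v$ is analytic on $\Omega$. Since $\hat w-\hat x=P(\hat w^{1/2})(e-v)$, equation (8) gives $\|U\|=O(\sigma)$ on $\mathcal S$. By Lemma 5.6,
$$U=-\tfrac12(\zeta-\zeta^*)+O\big(\|\zeta-\zeta^*\|^2+|t|\big).$$
This proves the second bound in a neighborhood of $(\zeta^*,0)$. On the rest of $\mathcal S$, the function $\sigma+t$ has a positive lower bound by Lemma 5.4, and $\zeta$ is bounded. □

Combining the two steps gives the effect of a main iteration.

**Lemma 5.8** *Fix $\theta\in[0,1[$. Near $(\zeta^*,0)$, all steps of an iteration stay in $\Omega$, and the iteration is an analytic map $(\zeta,t)\mapsto(\Psi_\theta(\zeta,t),\kappa t)$. It satisfies $\Psi_\theta(\zeta^*,0)=\zeta^*$, and $\Lambda:=\partial_\zeta\Psi_\theta(\zeta^*,0)$ is given by*
$$\Lambda q=2^{-\ell}\big(q_0+\chi(\theta)q_1+q_2\big),\qquad q\in\mathcal L_0 .$$

*Proof* By Lemma 5.6, each corrector fixes $(\zeta^*,0)$ and has derivative $\frac12I$ with respect to $\zeta$ there. By Lemma 5.5,
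$$D_\kappa\big(\zeta+\theta V(\zeta,0)\big)=\zeta_0+\chi(\theta)\zeta_1+\zeta_2+O\big(\|\zeta-\zeta^*\|^2\big).$$
Since $\zeta_1^*=0$, the predictor fixes $(\zeta^*,0)$ as well. The lemma follows from (9), the openness of $\Omega$ and the chain rule. □

### 5.5 Fixing the Parameter

We first keep $\theta$ constant, as in [1], and determine which values are locally stable. Write
$$\sigma_k:=\sigma(z^k;\mu^k),\qquad t_k:=\sqrt{\mu^k},\qquad d_k:=\|\zeta^k-\zeta^*\| .$$
The proof of part (ii) follows the usual argument for unstable fixed points; compare [15].

**Theorem 5.1** *Let (P) be strictly complementary, and let $\theta_k=\theta\in\,]0,1[$ for all $k$. There is $\delta>0$, depending on (P), $\ell$ and $\theta$, with the following properties.*

(i) *Let $\theta<\theta^*$ or $\mathcal J_M=\{0\}$. If $\mu^0\le\delta$ and $\sigma_0\le\delta$, then all steps are strictly feasible and $\sigma_k\to0$.*

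(ii) *Let $\theta>\theta^*$ and $\mathcal J_M\ne\{0\}$. For every $\mu^0>0$ and Lebesgue almost every $z^0\in\mathcal F^\circ$, either some step is not strictly feasible, or $\limsup_k\sigma_k\ge\delta$.*

*Proof* (i) Here $\|\Lambda\|<1$. Hence there are $\gamma<1$, $C$ and $R>0$ such that, whenever $d_k,t_k\le R$, the steps of iteration $k$ are strictly feasible and
$$d_{k+1}\le\gamma d_k+Ct_k .$$
For small $\delta$, Lemma 5.7 gives $d_0\le R$, and also $t_0\le R$ and $Ct_0\le(1-\gamma)R$. By induction, $d_k\le R$ for all $k$. Since $t_k\to0$, we get $d_k\to0$, and hence $\sigma_k\to0$.

(ii) Put $\gamma:=2^{-\ell}\chi(\theta)>1$. Choose $\eta\in\,]0,\frac14]$ with $\gamma-2\eta>1$. Choose $R>0$ so that Lemma 5.8 applies, and $\|\partial_\zeta\Psi_\theta-\Lambda\|\le\eta$, whenever $\|\zeta-\zeta^*\|\le R$ and $0\le t\le R$.

Fix $k$ with $t_k\le R$. Let $Y_k$ be the closed set of those $\zeta^k$ for which $d_i\le R$ for all $i\ge k$. Let $q$ be the difference of two orbits that start in $Y_k$, and let $q^+$ be their difference one iteration later. If $\|q-q_1\|\le\|q_1\|$, then $\|q^+-\Lambda q\|\le2\eta\|q_1\|$, and so
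$$\|q_1^+\|\ge(\gamma-2\eta)\|q_1\|,\qquad \|q^+-q_1^+\|\le\big(\tfrac12+2\eta\big)\|q_1\|\le\|q_1^+\| .$$
These inequalities can be iterated. Both orbits are bounded, so $q=0$. Therefore $Y_k$ meets each translate of $\mathcal L_0\cap Z_1$ in at most one point. This subspace is nonzero by Lemma 5.3, and Fubini's theorem shows that $Y_k$ is a null set.

Let $\delta$ be small. By Lemma 5.7, every strictly feasible run with $\limsup_k\sigma_k<\delta$ has $\zeta^k\in Y_k$ for some $k$. It thus suffices to show that, under each step, the preimage of a null set is null.

Each step is an analytic map from the convex set $\mathcal F^\circ$ to $\mathcal F$. The Jacobian determinant of the corrector is nonzero at the $\mu$-center, by Lemma 5.6. The predictor does not depend on $\mu$. For every $t>0$, it is affinely conjugate to $\zeta\mapsto\zeta+\theta V(\zeta,t)$. By Lemma 5.5, the derivative of this map at $(\zeta^*,0)$ has its eigenvalues among $1$, $1-\theta/2$ and $1-\theta$. Hence it is nonsingular at $(\zeta^*,t)$ for small $t>0$.

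Thus neither Jacobian determinant vanishes identically. By analyticity, each step is a local diffeomorphism outside a relatively closed null set. This proves the claim. □

### 5.6 Complexity Bounds

We now allow arbitrary step lengths, which may be chosen with full knowledge of the problem. The lower bound comes first.

**Theorem 5.2** *Consider Example 5.1 on any nonpolyhedral symmetric cone, or Example 5.2. Let $z^0$ be any admissible point with $\varphi_0:=\varphi(z^0)>0$.*

(i) *After any $n$ strictly feasible $(\alpha_i,\beta_i)$-steps with $\alpha_i\ge0$ and $0\le\beta_i\le1$, we have*
$$\langle x,s\rangle>\varphi_0^2\,4^{-n}.$$

(ii) *Let $\mu^0=\langle x^0,s^0\rangle/r$, and let $\tau'>0$ be arbitrary. Suppose that $k$ iterations, with any $\theta_0,\dots,\theta_{k-1}\in[0,1[$, are strictly feasible and end with $\sigma(z^k;\mu^k)\le\tau'$. Then*
$$\langle x^k,s^k\rangle\ge\mu^k\ge\omega^2\mu^0\rho_\ell^{\,k},\qquad\text{where }\ \omega:=\frac{\varphi_0^2}{(\sqrt r+\tau')^2\mu^0}.$$
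*In particular, $\langle x^k,s^k\rangle\le\epsilon$ requires $k\ge\log(\omega^2\mu^0/\epsilon)/\log(1/\rho_\ell)$.*

*Proof* Part (i) is immediate from Lemma 5.2.

For (ii), note that $\omega<1$, because $\varphi_0^2<r\mu^0$. Lemma 5.2 and (3) give
$$\varphi_0^2\,4^{-\ell k}\prod_{i<k}\Big(1-\frac{\theta_i}2\Big)^2\le\langle x^k,s^k\rangle\le(\sqrt r+\tau')^2\mu^0\prod_{i<k}(1-\theta_i).$$
Put $h_i:=-\log(1-\theta_i)$, $h^*:=-\log\rho_\ell$ and $f(h):=2\log\cosh(h/2)$. By (5), we have $f(h^*)=\ell\log4$, and the preceding inequality becomes
$$\sum_{i<k}\big(f(h_i)-f(h^*)\big)\le\log\frac1\omega .$$
The function $f$ is convex, and $f'(h^*)=\sqrt{1-4^{-\ell}}\ge\frac12$. Hence
$$\sum_{i<k}(h_i-h^*)\le\frac{\log(1/\omega)}{f'(h^*)}\le2\log\frac1\omega .$$
This is the asserted bound on $\mu^k$.

It remains to show that $\langle x,s\rangle\ge\mu$ throughout, which is true at the start. We have
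$$\langle w,s\rangle=\sqrt\mu\,\mathrm{Tr}(v)\ge\sqrt\mu\,\|v\|=\sqrt{\langle x,s\rangle}.$$
Taking the inner product of (4) with $s$ and using monotonicity, we obtain
$$\langle x^+,s^+\rangle\ge(1-\beta)\langle x,s\rangle+\alpha\sqrt{\langle x,s\rangle}.$$
Hence both the corrector and the predictor with its update preserve $\langle x,s\rangle\ge\mu$. □

The rule of Fig. 1 matches this bound.

**Theorem 5.3** *For every CQSCO problem, the algorithm of Fig. 1 is well defined and keeps $\sigma_k\le\tau$. For $\epsilon<\langle x^0,s^0\rangle$, it stops after at most*
$$\left\lceil16\sqrt{2r}\,\log\frac{4\langle x^0,s^0\rangle}{\epsilon}\right\rceil$$
*iterations. If the problem is strictly complementary, then, as $\epsilon\to0$, it stops after at most*
$$\frac{\log(1/\epsilon)}{\log(1/\rho_\ell)}+O\big(\log\log(1/\epsilon)\big)$$
*iterations, where the implied constant depends on the problem, $z^0$ and $\ell$.*

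*Proof* We run the algorithm without its stopping test. By Lemma 4.1 and the acceptance test, all steps are strictly feasible and $\sigma_k\le\tau$.

Among $j=0,\dots,n-1$, at least a quarter have $\lfloor\sqrt j\rfloor$ even. Indeed, this proportion has its local minima at $n=4i^2$, where it equals $(2i^2-i)/(4i^2)\ge\frac14$. Since $\theta^*\ge\bar\theta$, we obtain
$$\mu^k\le(1-\bar\theta)^{k/4}\mu^0. \tag{11}$$
Together with $\langle x^k,s^k\rangle\le4r\mu^k$, this gives the first bound.

Now assume strict complementarity. By (11), the sequence $t_k$ tends to zero geometrically. We apply Lemmas 5.7 and 5.8 with $\theta\in\{0,\bar\theta,\theta^*\}$, noting that $2^{-\ell}\chi(\bar\theta)\le0.6$ and $2^{-\ell}\chi(\theta^*)=1$. They give $C\ge1$ and $0<R\le1/(10C)$ with the following properties. If $d_k,t_k\le R$, then the trial point of iteration $k$ is strictly feasible, its proximity measure is at most $C(d_k+t_k)$, and
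$$d_{k+1}\le\gamma_kd_k+C(d_k^2+t_k),\qquad \gamma_k:=\begin{cases}1&\text{after acceptance},\\0.6&\text{after rejection}.\end{cases} \tag{12}$$
Moreover, if iteration $k$ accepts and $t_k\le1$, then, whatever $d_k$ is,
$$d_{k+1}\le C\big((k+1)^{-2}+t_k\big). \tag{13}$$

We first show that $d_k=O(k^{-2})$. If there are infinitely many acceptances, then $\liminf_kd_k=0$ by (13). Otherwise, there are arbitrarily long runs of iterations with $\theta=0$. Lemma 4.1 then gives $\liminf_k\sigma_k=0$, and Lemma 5.7 again gives $\liminf_kd_k=0$. For large $k$, the inequality $d_k\le R$ implies, by (12) after a rejection and by (13) after an acceptance, that
$$d_{k+1}\le0.7\,d_k+2Ck^{-2}\le R .$$
Hence this recursion holds for all large $k$, and $d_k=O(k^{-2})$.

Next we count the rejections. Put
$$\eta:=\frac{\tau}{2C},\qquad \Phi_k:=d_k+\eta k^{-2}.$$
We have $C(d_k^2+t_k)=O(k^{-4})$, whereas $k^{-2}-(k+1)^{-2}$ is of order $k^{-3}$. Thus (12) gives, for all large $k$,
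$$\Phi_{k+1}\le\gamma_kd_k+\eta k^{-2}\le\Phi_k .$$
If such an iteration rejects, then $\tau(k+1)^{-2}<C(d_k+t_k)$. For large $k$ this implies $d_k\ge\eta k^{-2}$, and so
$$\Phi_{k+1}\le0.6\,d_k+\eta k^{-2}\le0.8\,\Phi_k .$$
Since $\Phi_k\ge\eta k^{-2}$, only $O(\log k)$ of the first $k$ iterations reject. Consequently,
$$\langle x^k,s^k\rangle\le4r\mu^0\rho_\ell^{\,k-O(\log k)},$$
which gives the second bound. □

*Remark 5.1* An iteration solves $\ell+1$ Newton systems, and $\rho_\ell^{1/(\ell+1)}\to\frac14$ as $\ell\to\infty$. Hence the constant $4$ in Theorem 5.2(i) is also best possible. Already $\ell=1$ gains the factor $2+\sqrt3\approx3.73$ per system.

*Remark 5.2* Strict complementarity cannot be dropped from the second part of Theorem 5.3, as one expects from [16]. For $\min\{\frac12\|x\|^2:x\in\mathcal K\}$, a central start gives $x=s=\sqrt\mu\,\xi e$ with $\xi\ge1$ throughout. Indeed, the corrector maps $\xi$ to $(1+\xi)/2$, and the predictor maps it to $\chi(\theta)\xi$. The condition $\sigma\le\tau$ forces $\chi(\theta)\le1+\tau/\sqrt r$, so $\theta=O(r^{-1/4})$.

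Finally, the obstruction disappears when the mixed space is zero. This is the counterpart, for the corrector of [1], of the result in [6].

**Theorem 5.4** *Let (P) be strictly complementary with $\mathcal J_M=\{0\}$, and let $\sigma_0\le\tau$. Then there are a constant $C$ and step lengths such that all steps are strictly feasible, $\sigma_k\le\tau$ for all $k$, $\mu^k\to0$, and $\mu^{k+1}=C(\mu^k)^2$ for all large $k$.*

*Proof* Let $(\zeta,t)\in\mathcal S$ be the point after the correctors, so that $\sigma(\zeta,t)\le0.7\tau$. Since $F_1=0$, the map $V$ is even in $t$. Lemma 5.5 and the compactness of $\mathcal S$ therefore give $V(\zeta,t)=-\zeta_2+O(\mu)$, uniformly for small $\mu$.

By (9), the predictor with $1-\theta=C\mu$ moves $(\zeta,t)$ by at most $C_0/C+t$, where $C_0$ does not depend on $C$. The function $\sigma$ is uniformly continuous on a compact neighborhood of $\mathcal S$ in $\Omega$. Hence, for a large fixed $C$ and all small $\mu\le1/(2C)$, the new point is strictly feasible and has $\sigma\le\tau$. Until $\mu$ is that small, we take $\theta=\bar\theta$. □

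Theorems 5.2(i) and 5.4 together characterize the polyhedral cones.

**Corollary 5.1** *Fix $\ell$. A symmetric cone is polyhedral if and only if, for every strictly complementary problem over it and every start with $\sigma_0\le\tau$, some choice of predictor step lengths makes the duality gap converge superlinearly.*

## 6 Conclusions

On strictly complementary CQSCO problems, with the proximity measure kept bounded, the best worst-case rate that the method of [1] can reach through its predictor step lengths is $7-4\sqrt3$. This value is the same on every nonpolyhedral symmetric cone. It is caused by the modified corrector, which leaves half of the mixed error, and it does not limit methods such as [10] that use the classical corrector.

Our lower bound starts arbitrarily close to the central path, but not on it. We do not know whether some strictly complementary problem forces the same rate, for all step lengths, from an exactly central start. It also remains open whether the term $\log\log(1/\epsilon)$ in Theorem 5.3 is necessary.

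## References

1. Kheirfam, B.: A corrector–predictor path-following method for convex quadratic symmetric cone optimization. J. Optim. Theory Appl. **164**, 246–260 (2015)
2. Nesterov, Y.E., Todd, M.J.: Primal-dual interior-point methods for self-scaled cones. SIAM J. Optim. **8**, 324–364 (1998)
3. Darvay, Z.: New interior-point algorithms in linear programming. Adv. Model. Optim. **5**, 51–92 (2003)
4. Zhang, L., Xu, Y.: A full-Newton step interior-point algorithm based on modified Newton direction. Oper. Res. Lett. **39**, 318–322 (2011)
5. Kheirfam, B., Mahdavi-Amiri, N.: A new interior-point algorithm based on modified Nesterov–Todd direction for symmetric cone linear complementarity problem. Optim. Lett. **8**, 1017–1029 (2014)
6. Ye, Y., Anstreicher, K.: On quadratic and $O(\sqrt nL)$ convergence of a predictor-corrector algorithm for LCP. Math. Program. **62**, 537–551 (1993)
7. Mizuno, S., Todd, M.J., Ye, Y.: On adaptive-step primal-dual interior-point algorithms for linear programming. Math. Oper. Res. **18**, 964–981 (1993)
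8. Gurtuna, F., Petra, C., Potra, F.A., Shevchenko, O., Vancea, A.: Corrector-predictor methods for sufficient linear complementarity problems. Comput. Optim. Appl. **48**, 453–485 (2011)
9. Kojima, M., Shida, M., Shindoh, S.: Local convergence of predictor-corrector infeasible-interior-point algorithms for SDPs and SDLCPs. Math. Program. **80**, 129–160 (1998)
10. Luo, Z.-Q., Sturm, J.F., Zhang, S.: Superlinear convergence of a symmetric primal-dual path following algorithm for semidefinite programming. SIAM J. Optim. **8**, 59–81 (1998)
11. Sim, C.-K.: Interior point method on semi-definite linear complementarity problems using the Nesterov–Todd (NT) search direction: polynomial complexity and local convergence. Comput. Optim. Appl. **74**, 583–621 (2019)
12. Mohammad-Nezhad, A., Sampourmahani, P., Terlaky, T.: Ramification of weighted central paths and super-linear interior-point methods for semi-definite optimization. arXiv:2611.07080 (2026)
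13. Faraut, J., Korányi, A.: Analysis on Symmetric Cones. Oxford University Press, New York (1994)
14. Preiß, M., Stoer, J.: Analysis of infeasible-interior-point paths arising with semidefinite linear complementarity problems. Math. Program. **99**, 499–520 (2004)
15. Lee, J.D., Panageas, I., Piliouras, G., Simchowitz, M., Jordan, M.I., Recht, B.: First-order methods almost always avoid strict saddle points. Math. Program. **176**, 311–337 (2019)
16. Monteiro, R.D.C., Wright, S.J.: Local convergence of interior-point algorithms for degenerate monotone LCP. Comput. Optim. Appl. **3**, 131–155 (1994)
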